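# Return Calibration from One-Step Transitions: Minimax Rates for Tabular Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman calibration compares a value prediction with its one-step target, at a sample cost that does not depend on the number of states. It does not ensure that predictions agree, on average, with the returns that follow. We determine the cost of learning those average returns from one-step data.

Consider a tabular problem with $H$ stages, $S$ states per stage, nonnegative rewards totalling at most one, and concentrability $C$. At each stage, $n$ independent transitions are drawn from an unknown distribution. For $H\ge2$, $S\ge8B$ and $\max\{B,C\}\ge2$, the minimax $\ell^1$ error for the mean returns in $B$ prediction bins is, up to absolute constants,

$$\min\left\{1,\ \sqrt{\frac{CB}{n}}+\frac{CSH}{n\log(eSH/B)}\right\}.$$

The case $B=1$ gives the minimax rate of off-policy evaluation in this sampling model, jointly in all parameters. The rate is attained by one pass of dynamic programming in which values are truncated power series. For discounted problems with stationary on-policy data, we obtain matching bounds for each fixed discount factor $\gamma\ge1/2$, when $B\ge3$ and $S\ge8B$. The sharp dependence on $\gamma$ remains open.

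## 1 Introduction

A value prediction is usually read as a forecast of a long-run outcome. If a group of customers is assigned a lifetime value of 100, their realized values should average 100. With complete trajectories from the target policy, this is ordinary regression calibration. Offline reinforcement learning often supplies only one-step transitions, collected under another distribution.

Anonymous (2027) introduced *Bellman calibration* for this setting. It replaces the return by the one-step target, and it can be enforced on $B$ bins at rate $\sqrt{B/n}$, up to logarithmic factors and auxiliary-model and iteration errors. The two criteria can disagree sharply, however. Section 2.2 gives a predictor that is exactly Bellman calibrated under on-policy data and ranks two groups in the wrong order. This raises a question: how many transitions are needed to calibrate against the return itself?

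The difficulty lies in joining transitions together. A transition into a state can be continued only if the data also contain a transition out of it. Dynamic programming on the empirical model loses every trajectory that meets an unobserved state. With $N=SH$ states in total, the lost probability can be of order $CN/n$.

We show that this error can be reduced by a factor $\log(N/B)$, at every horizon, and by no more. Logarithmic gains are familiar for functionals that are sums over symbols, such as entropy. A return is instead a sum over paths of products of $H$ transition probabilities. A correction of degree $L$ inflates variance by a factor exponential in $L$. Correcting the stages separately multiplies these factors, which leaves no gain once $H$ exceeds $\log N$. Our estimator shares one degree budget along the whole trajectory and spends it where data are scarce.

**Contributions.**

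1. We establish the **minimax rate** for return calibration and off-policy evaluation in finite-horizon tabular problems with independent transitions and bounded total reward (Theorem 1). When $H\gtrsim\log(N/B)$, the rate is unchanged even if the sampling distribution is known.
2. We introduce **Budgeted Return Calibration**, which attains this rate without knowing the behavior policy, the sampling distribution or $C$. Its analysis needs no lower bound on sampling probabilities (Theorem 2).
3. For **discounted problems** with fixed $\gamma\ge1/2$, we show that a fixed number $B\ge3$ of bins can be calibrated consistently from stationary on-policy transitions exactly when $n\gg S/\log S$ (Theorem 3).

### 1.1 Related work

**Calibration and function approximation.** Histogram calibration goes back to Zadrozny & Elkan (2001). Bellman calibration has been extended to occupancy ratios (van der Laan & Kallus, 2026a) and to semi-offline estimation (Morimura, 2026). Dependence on the number of states can be removed by realizability of the occupancy ratio (van der Laan & Kallus, 2026b), or by value realizability with strong coverage (Xie & Jiang, 2021). Value realizability with ordinary concentrability does not suffice (Foster et al., 2022; Jia et al., 2024). We assume no function class.

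**Tabular off-policy evaluation.** Jiang & Li (2016) derived a Cramér–Rao bound, and Yin & Wang (2020) showed that the plug-in estimator attains it asymptotically. Ren et al. (2021) gave nearly horizon-free bounds in terms of the smallest sampling probability. These guarantees take effect when all relevant states are sampled repeatedly. To our knowledge, the minimax dependence on the number of states was not known for general horizons.

**Functionals on large alphabets.** Our methods build on extrapolation, polynomial approximation and moment matching for additive functionals (Good & Toulmin, 1956; Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016; Orlitsky et al., 2016; Hao et al., 2018). The closest results concern a single decision. Ma et al. (2022) use Chebyshev polynomials for bandit evaluation. For treatment effects with an $S$-valued covariate, Zeng et al. (2024) prove an error bound $n^{-1/2}+S/n$ for standard estimators and a lower bound $n^{-1/2}+S/(n\log n)$. Our short-horizon lower bound uses the same moment-matching idea. The main new ingredient is an upper bound that keeps the full logarithmic gain through any number of Bellman backups.

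## 2 Return Calibration for Value Functions

### 2.1 Setup and Notation

Fix a target policy. The process it induces has disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, each of size $S$, and we write $N=SH$. It starts at $X_1\sim\mu$. From $x\in\mathcal S_t$ it draws a reward $R\ge0$ and a next state $X'\in\mathcal S_{t+1}\cup\{\partial\}$. The symbol $\partial$ denotes termination, which occurs after stage $H$ at the latest.

Let $G=\sum_tR_t$ be the return, $v_0(x)$ the expected remaining reward from $x$, and $d(x)$ the probability of visiting $x$. All value functions vanish at $\partial$.

**A1 Bounded return.** From every state, the remaining rewards sum to at most one almost surely.

**A2 One-step data.** For each $t$, we observe $n$ transitions $(X,R,X')$ with $X\sim\rho_t$. We also observe $n$ initial states drawn from $\mu$. All observations are independent.

**A3 Concentrability.** For some $C\ge1$, $d(x)\le C\rho_t(x)$ for all $t$ and $x\in\mathcal S_t$.

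The dynamics, $\mu$ and $\rho_1,\dots,\rho_H$ are unknown. We write $\mathbb E_x$ and $\operatorname{Var}_x$ for moments given the current state $x$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Actions.** For an MDP, let the states above be state–action pairs, and append to each logged next state an action drawn from the target policy. Then $v_0$ is the $Q$-function, and no behavior probabilities are needed.

### 2.2 Definition of Return Calibration

A predictor $v$ is *return calibrated* if $\mathbb E[G\mid v(X_1)]=v(X_1)$. It is Bellman calibrated if $\mathbb E[R+v(X')\mid v(X)]=v(X)$ under the data distribution at each stage.

The second property does not imply the first. Take two equally likely initial states, $+$ and $-$, with no first-stage reward.

- With probability $1/3$, they move to states with rewards $1$ and $0$, respectively. These rewards are predicted correctly.
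- Otherwise, they move to states with rewards $0$ and $1$, respectively. Both of these states receive the prediction $1/2$.

The predictions $v(+)=2/3$ and $v(-)=1/3$ make $v$ Bellman calibrated under on-policy data. The true mean returns are $1/3$ and $2/3$.

Let $\phi:\mathcal S_1\to\{1,\dots,B\}$ be a fixed binning, for example of an independently trained predictor. Define

$$p_b=\mathbb P\{\phi(X_1)=b\},\qquad \theta_b=\mathbb E[G\,\mathbf 1\{\phi(X_1)=b\}],\qquad f_0(b)=\theta_b/p_b,$$

ignoring bins of probability zero. The *reliability curve* $f_0$ is what histogram calibration would estimate if returns were observed. We measure the error of an estimate $f$ with values in $[0,1]$ by

$$\operatorname{Err}(f)=\sum_{b}p_b\,|f(b)-f_0(b)|.$$

This controls both calibration and accuracy of the predictor $v=f\circ\phi$. By Jensen's inequality and orthogonality of conditional expectation,

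$$\mathbb E\big|\mathbb E[G\mid v(X_1)]-v(X_1)\big|\le\operatorname{Err}(f),\qquad
\|v-v_0\|_{2,\mu}^2\le\min_{f'}\|f'\circ\phi-v_0\|_{2,\mu}^2+\operatorname{Err}(f).$$

The refinement error enters with coefficient one, without a horizon or coverage factor.

### 2.3 The Minimax Rate

Let $\mathcal R=\max_\phi\inf_{\hat f}\sup\mathbb E\operatorname{Err}(\hat f)$, where the supremum is over models satisfying A1–A3. Set

$$\epsilon_n=\min\left\{1,\ \sqrt{\frac{CB}{n}}+\frac{CN}{n\log(eN/B)}\right\}.$$

**Theorem 1** (Minimax rate for return calibration). *Let $n\ge1$ and $S\ge B$.*

*(a) $\mathcal R\lesssim\epsilon_n$. The bound is attained by Algorithm 1 with $L=\lfloor\log(N/B)/92\rfloor$.*

*(b) If $H\ge2$, $S\ge8B$ and $\max\{B,C\}\ge2$, then $\mathcal R\gtrsim\epsilon_n$, even when $\mu$ is known.*

*(c) If in addition $H\ge\log_2(N/B)+9$, the lower bound holds even when $\mu$ and all $\rho_t$ are known.*

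The first term of $\epsilon_n$ is the cost of calibration with observed returns, adjusted for coverage. The second is the cost of reconstructing returns from separate transitions. For $B\ge2$, it is present even with on-policy data.

For $B=1$, the theorem concerns off-policy evaluation. Under the conditions of (b), the number of transitions per stage needed for a sufficiently small error $\varepsilon$ is

$$n\asymp\frac{C}{\varepsilon^2}+\frac{CSH}{\varepsilon\log(SH)}.$$

In particular, for fixed $C$ and $H$, a policy can be evaluated consistently from data containing a vanishing fraction of the states.

## 3 Post-hoc Return Calibration

### 3.1 Budgeted Return Calibration

Suppose the number of observed transitions from a state is $K\sim\operatorname{Poi}(\lambda)$, where $\lambda$ is unknown. We multiply its empirical Bellman backup by a power series $g(K,z)$. Define the entire functions

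$$\tau(u)=\frac{6(\sqrt u-\sin\sqrt u)}{u^{3/2}},\qquad T_0(\lambda)=\frac{1-e^{-\lambda}}{\lambda},\qquad T_j(\lambda)=\tau(40j\lambda)^2\quad(j\ge1),$$

and set

$$u_j(k)=\sum_{l=0}^k\binom kl T_j^{(l)}(0),\qquad g(k,z)=1-(1-z)\sum_{j\ge0}u_j(k)z^j. \tag{1}$$

Since $T_j(0)=1$, we have $g(0,z)=0$. No backup is therefore required at an unobserved state. We read $g(0,z)/0$ as zero.

**Lemma 1** (Weights). *Let $r=e^{-23}$, and let $z$ be complex with $|z|\le r$.*

*(i) For every $\lambda>0$, there is a nonnegative integer random variable $\xi_\lambda$, not depending on $z$, such that $\mathbb E\xi_\lambda\le2/\lambda$ and $\mathbb E g(K,z)=\mathbb E z^{\xi_\lambda}$ for $K\sim\operatorname{Poi}(\lambda)$.*

*(ii) For every $k\ge0$, $\ \left|g(k,z)-\dfrac{k}{k+1}\right|\le\dfrac{0.1}{k+1}$.*

Part (i) says that, in expectation, each visit incurs a random charge with mean at most $2/\lambda$. Multiplying the series adds the charges along a path. Keeping powers up to $z^L$ then loses only trajectories whose total charge exceeds $L$. Part (ii) implies $|g|\le1$ on a fixed disc, so repeated backups are stable there at any horizon.

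> **Algorithm 1: Budgeted Return Calibration**
>
> **Input:** data as in A2, binning $\phi$, budget $L$.
>
> 1. From each of the $H+1$ samples, retain an independent $\operatorname{Poi}(n/2)$ number of observations. If any of these numbers exceeds $n$, output zero.
> 2. Let $K_x$ count the retained transitions from $x$. Let $\hat\mu(x)$ be $2/n$ times the number of retained initial states equal to $x$.
> 3. Set $\hat V_\partial=0$. For $t=H,\dots,1$ and $x\in\mathcal S_t$, compute
> $$\hat V_x(z)=\frac{g(K_x,z)}{K_x}\sum_{i:X_i=x}\{R_i+\hat V_{X_i'}(z)\}.$$
> 4. Let $\hat\theta_b$ be the sum of the coefficients of $z^0,\dots,z^L$ in $\hat\Theta_b(z)=\sum_{\phi(x)=b}\hat\mu(x)\hat V_x(z)$. Let $\hat p_b=\sum_{\phi(x)=b}\hat\mu(x)$.
>
> **Output:** $\hat f(b)=\hat\theta_b/\hat p_b$, clipped to $[0,1]$, with $\hat f(b)=0$ if $\hat p_b=0$.

All series can be computed modulo $z^{L+1}$. Once the weights are tabulated, the backups take $O(nH(L+1)^2)$ arithmetic operations. At $L=0$, the procedure is plug-in evaluation with denominators $K_x+1$.

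### 3.2 Calibration Error

We analyze Steps 3–4 under conditions that also allow unequal sample sizes across stages.

**C1 Poisson sampling.** The transition counts are independent, with $K_x\sim\operatorname{Poi}(\lambda_x)$. Given the counts, outcomes are independent draws from the dynamics. Independently, the variables $n_0\hat\mu(x)$ are independent $\operatorname{Poi}(n_0\mu(x))$ counts.

**C2 Effective sample size.** For some $0<m\le n_0$, $d(x)\le\lambda_x/m$ for all $x$.

**Theorem 2** (Error of Budgeted Return Calibration). *Assume A1, C1 and C2. Let $a=\sum_{x:d(x)>0}d(x)/\lambda_x$. For every integer $L\ge0$,*

$$\mathbb E\operatorname{Err}(\hat f)\lesssim\sqrt{\frac Bm}+\frac{a}{L+1}+e^{23L}\sqrt{\frac{aB}{m}}.$$

The three terms are the leading sampling error, the probability of exceeding the budget, and the noise added by the correction. The exponential factor does not multiply the leading term, and $H$ does not appear explicitly. Since $a\le N/m$, a budget proportional to $\log(N/B)$ gives Theorem 1(a).

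### 3.3 Discounted Returns

Now consider a time-homogeneous chain with $S$ states, transition matrix $P$ and rewards in $[0,1]$. Let $G=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}R_t$ and $H_\gamma=1/(1-\gamma)$. We observe $n$ transitions with $X\sim\rho$ and $n$ initial states from $\mu$, all independent.

**Theorem 3** (Discounted return calibration). *Let $1/2\le\gamma<1$ and $S\ge B$.*

*(a) There is an estimator such that, whenever $\mu P^t\le C\rho$ for all $t\ge0$,*

$$\mathbb E\operatorname{Err}(\hat f)\lesssim\sqrt{\frac{CH_\gamma B}{n}}+\frac{CH_\gamma^2S}{n\log(eS/B)}.$$

*(b) If $B\ge3$ and $S\ge8B$, there is a binning for which every estimator satisfies*

$$\mathbb E\operatorname{Err}(\hat f)\gtrsim\min\left\{1,\ \sqrt{\frac{H_\gamma B}{n}}+\frac{H_\gamma S}{n\log(eS/B)}\right\}$$

*on some model with $\mu=\rho=\rho P$.*

Stationary on-policy data satisfy (a) with $C=1$, so the bounds match for fixed $\gamma$. Their second terms differ by a factor $H_\gamma$, which we do not resolve.

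This is the most favorable setting for Bellman calibration, since the projected concentrability coefficient of Anonymous (2027) equals one. Even here, three bins can be Bellman calibrated with a sample size independent of $S$, while their mean returns require order $S/\log S$ transitions.

## 4 Conclusion

In finite-horizon tabular problems with independent transitions, reconstructing returns costs an additional error of order $CN/\{n\log(eN/B)\}$, under the conditions of Theorem 1. A shared correction budget attains this order at every horizon. Our numerical constants were chosen for short proofs and are too large for direct practical use. Two questions remain open: the sharp dependence on the discount factor when states can be revisited, and the corresponding rate for complete off-policy trajectories.

## A Proof of Lemma 1

**Part (ii).** For an entire function $\Phi$, write $\Phi^\sharp(k)=\sum_l\binom kl\Phi^{(l)}(0)$. Since $\mathbb E\binom Kl=\lambda^l/l!$ and $l\binom{k+1}l=(k+1)\binom k{l-1}$,

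$$\mathbb E\Phi^\sharp(K)=\Phi(\lambda),\qquad(\lambda\Phi)^\sharp(k+1)=(k+1)\Phi^\sharp(k). \tag{S1}$$

For the Bessel function $\Phi(\lambda)=J_0(2\sqrt{y\lambda})=\sum_l(-y\lambda)^l/(l!)^2$, the transform $\Phi^\sharp(k)$ is the Laguerre polynomial $\mathsf L_k(y)$. We use the classical inequality $|\mathsf L_k(y)|\le e^{y/2}$, valid for all $k\ge0$ and $y\ge0$ (Szegő, 1975, Section 7.21).

Let $\zeta$ be a rotation-invariant random vector in $\mathbb R^3$ with $\|\zeta\|\le\ell$, and let $\zeta'$ be its projection onto a fixed plane. At a vector of length $\sqrt\lambda$, its characteristic function is $\Phi(\lambda)=\mathbb EJ_0(\sqrt\lambda\|\zeta'\|)$. Hence $|\Phi^\sharp|\le e^{\ell^2/8}$.

Write $\operatorname{sinc}y=\sin y/y$. The uniform law on a sphere of radius $s$ has characteristic function $\operatorname{sinc}(s\sqrt\lambda)$. Adding two independent vectors shows that a product of two such functions, with radii in $[0,\sqrt{40j}]$, has transform bounded by $e^{20j}$.

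The identities $u\tau(u)=6(1-\operatorname{sinc}\sqrt u)$ and $\tau(u)=\int_0^16s(1-s)\operatorname{sinc}(s\sqrt u)\,ds$ give

$$\lambda T_j(\lambda)=\frac{3}{20j}\left\{1-\operatorname{sinc}\sqrt{40j\lambda}\right\}\int_0^16s(1-s)\operatorname{sinc}\big(s\sqrt{40j\lambda}\big)\,ds.$$

By (S1), $|u_j(k)|\le0.3\,e^{20j}/(k+1)$ for $j\ge1$. Also $u_0(k)=\sum_l\binom kl(-1)^l/(l+1)=1/(k+1)$. Thus (1) converges for $|z|<e^{-20}$, and for $|z|\le r$,

$$(k+1)\left|g(k,z)-\frac k{k+1}\right|\le r+0.3(1+r)\sum_{j\ge1}e^{-3j}<0.1.$$

**Part (i).** The function $y-3\sin y/(2+\cos y)$ vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2\ge0$. Consequently, for $y>0$,

$$\frac{d}{dy}\,\frac{y-\sin y}{y^3}=\frac{3\sin y-y(2+\cos y)}{y^4}\le0.$$

So $\tau$ is nonnegative and nonincreasing on $[0,\infty)$.

For $u\le21$, Taylor's inequality gives $\tau(u)\le1-u/20+u^2/840\le1-u/40$. For $u>21$, we have $\tau(u)\le12/u$. In both cases $\tau(u)\le(1+u/40)^{-1}$. Therefore $T_j(\lambda)\le(1+j\lambda)^{-2}$ for $j\ge1$.

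Since $(1+\lambda)^{-1}\le T_0(\lambda)\le1$, the sequence $T_j(\lambda)$ is nonincreasing and tends to zero. Define $\xi_\lambda$ by $\mathbb P(\xi_\lambda>j)=T_j(\lambda)$. Then

$$\mathbb E\xi_\lambda\le\frac1\lambda+\sum_{j\ge1}(1+j\lambda)^{-2}\le\frac2\lambda.$$

Finally, (S1) gives $\mathbb Eg(K,z)=1-(1-z)\sum_jT_j(\lambda)z^j=\mathbb Ez^{\xi_\lambda}$. ∎

## B Proofs of Theorems 2 and 1(a)

### B.1 Additional notation

States with $d(x)=0$ almost surely do not affect the output, so we omit them. Fix a bin $b$ and a complex $z$ with $|z|\le r$. Write $g_x=g(K_x,z)$, $h_x=\mathbb Eg_x$ and $I_b=\mathbf 1\{\phi(X_1)=b\}$. Let

$$d_b(x)=\mathbb E[I_b\mathbf 1\{x\text{ is visited}\}],\qquad a_b=\sum_xd_b(x)/\lambda_x.$$

Then $d_b(x)\le\lambda_x/m$ and $\sum_ba_b=a$. For a complex variable, $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$.

For a bounded function $Y$ of one transition, define

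$$\varepsilon_x(Y)=\frac{g_x}{K_x}\sum_{i:X_i=x}Y_i-h_x\mathbb E_xY,\qquad\sigma_x^2(Y)=\mathbb E_x|Y|^2-|h_x\mathbb E_xY|^2.$$

The variable $\varepsilon_x(Y)$ is centered and depends only on the data at $x$.

Define the empirical occupancy by $\hat d(x)=\hat\mu(x)\mathbf 1\{\phi(x)=b\}$ on $\mathcal S_1$, and at later stages by

$$\hat d(y)=\sum_x\hat d(x)\frac{g_x}{K_x}\,\#\{i:X_i=x,\ X_i'=y\}.$$

Independence of the stages gives, for $y\in\mathcal S_t$,

$$\mathbb E\hat d(y)=\mathbb E\Big[I_b\mathbf 1\{X_t=y\}\prod_{s<t}h_{X_s}\Big]. \tag{S2}$$

The expectation on the right is over a trajectory of the true process.

### B.2 Technical lemmas

**Lemma S1** (One backup). *We have $|h_x|\le1$, $|1-h_x|\le2/\lambda_x$, $\mathbb E(K_x+1)^{-2}\le2/\lambda_x^2$, $\operatorname{Var}g_x\le3/\lambda_x^2$, and*

$$\mathbb E|\varepsilon_x(Y)|^2\le\frac{3}{3+\lambda_x}\,\sigma_x^2(Y).$$

*Proof.* Drop the subscript and let $q=\mathbb E(K+1)^{-1}=T_0(\lambda)$. Then $q\le\min\{1/\lambda,\,2/(2+\lambda)\}$ and

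$$\mathbb E(K+1)^{-2}\le2\,\mathbb E\{(K+1)(K+2)\}^{-1}\le2q/\lambda.$$

Lemma 1(ii) gives $|g|\le1-0.9/(K+1)$ and $|1-g|\le1.1/(K+1)$. Hence

$$|1-h|\le1.1q,\qquad\operatorname{Var}g\le2.42\,q/\lambda,\qquad1-\mathbb E|g|^2\ge0.9q.$$

This proves the first four claims. It also gives $\lambda\operatorname{Var}g\le3(1-|h|^2-\operatorname{Var}g)$, that is,

$$\operatorname{Var}g\le\frac{3}{3+\lambda}(1-|h|^2).$$

For $K\ge1$, we have $(K+0.1)^2\le K(K+1)$, so $|g|^2/K\le1/(K+1)$. Thus $\mathbb E[|g|^2/K]\le q\le3/(3+\lambda)$. The last claim follows by comparing, term by term,

$$\mathbb E|\varepsilon(Y)|^2=\mathbb E[|g|^2/K]\operatorname{Var}_xY+\operatorname{Var}(g)\,|\mathbb E_xY|^2$$

with $\sigma^2(Y)=\operatorname{Var}_xY+(1-|h|^2)|\mathbb E_xY|^2$. ∎

Call a nonnegative function $c$ of a transition a *payoff* if its sum along a trajectory from any state is at most one almost surely. Given a payoff, define $\psi(\partial)=0$ and

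$$\psi(x)=h_x\mathbb E_xY,\qquad Y=c+\psi(X').$$

Substituting the definitions of $\varepsilon_x$ and $\hat d$ gives the telescoping identity

$$\sum_x\hat d(x)\frac{g_x}{K_x}\sum_{i:X_i=x}c_i=\sum_{x\in\mathcal S_1}\hat d(x)\psi(x)+\sum_x\hat d(x)\varepsilon_x(Y). \tag{S3}$$

The terms $\hat d(x)\varepsilon_x(Y)$ are centered, mutually orthogonal, and orthogonal to the first sum on the right. Indeed, $\varepsilon_x(Y)$ is independent of $\hat\mu$ and of the data at all other states in the same or earlier stages.

A second telescoping, along a trajectory started at $x$, gives

$$|\psi(x)|^2+\mathbb E_x\sum_t\sigma_{X_t}^2(Y)=\mathbb E_x\sum_t\{c_t^2+2c_t\operatorname{Re}\psi(X_{t+1})\}\le\mathbb E_x\Big(\sum_tc_t\Big)^2\le1. \tag{S4}$$

The first inequality holds because $|h|\le1$, so $|\psi(X_{t+1})|$ is at most the conditional mean of the remaining payoff.

**Lemma S2** (Occupancy variance). *For every state $y$, $\operatorname{Var}\hat d(y)\le3d_b(y)/m$.*

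*Proof.* We use induction on the stage. At stage one, the variance is $d_b(y)/n_0\le d_b(y)/m$.

Suppose the claim holds at all stages before that of $y$. For $x$ in those stages, (S2) and C2 give

$$\mathbb E|\hat d(x)|^2\le d_b(x)^2+3d_b(x)/m\le d_b(x)(\lambda_x+3)/m.$$

Apply (S3) with the payoff $c=\mathbf 1\{X'=y\}$. Its left side is $\hat d(y)$, and only earlier stages contribute on the right. The factor $\lambda_x+3$ cancels against Lemma S1, so orthogonality yields

$$\operatorname{Var}\hat d(y)\le\frac1m\sum_{x\in\mathcal S_1}d_b(x)|\psi(x)|^2+\frac3m\sum_xd_b(x)\sigma_x^2(Y).$$

By (S4), this is at most $(3/m)\,\mathbb E[I_b(\sum_tc_t)^2]=3d_b(y)/m$. ∎

**Lemma S3** (Common linear term). *There is a random variable $Z_b$, not depending on $z$, such that $\mathbb EZ_b^2\le p_b/m$ and, for all $|z|\le r$,*

$$\mathbb E\big|\hat\Theta_b(z)-\mathbb E\hat\Theta_b(z)-Z_b\big|^2\lesssim a_b/m.$$

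*Proof.* Take the payoff $c=R$. The left side of (S3) is then $\hat\Theta_b(z)$. Moreover, $|\psi|\le v_0$ and $|Y|\le R+v_0(X')\le1$. Abbreviate $\varepsilon_x=\varepsilon_x(Y)$ and $\sigma_x^2=\sigma_x^2(Y)\le1$. Define

$$\varepsilon_x^*=\frac1{K_x+1}\sum_{i:X_i=x}\{R_i+v_0(X_i')-v_0(x)\},$$

$$Z_b=\sum_{x\in\mathcal S_1}\{\hat d(x)-d_b(x)\}v_0(x)+\sum_xd_b(x)\varepsilon_x^*.$$

The summands are independent and centered, and $\mathbb E(\varepsilon_x^*)^2\le\operatorname{Var}_x\{R+v_0(X')\}/\lambda_x$. By C2 and the law of total variance, $\mathbb EZ_b^2\le\mathbb E[I_bG^2]/m\le p_b/m$.

Let $\delta=\psi-v_0$, so that $|\delta|\le2$. By (S3), the remainder equals $\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=\sum_{x\in\mathcal S_1}(\hat d-d_b)(x)\,\delta(x),\qquad\Delta_2=\sum_x(\hat d-d_b)(x)\,\varepsilon_x,\qquad\Delta_3=\sum_xd_b(x)(\varepsilon_x-\varepsilon_x^*).$$

*First term.* We have $\delta(x)=\mathbb E_x\delta(X')-(1-h_x)\mathbb E_xY$. Hence $|\delta(x)|^2-|\mathbb E_x\delta(X')|^2\le4|1-h_x|\le8/\lambda_x$. Telescoping gives

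$$\sum_{x\in\mathcal S_1}d_b(x)|\delta(x)|^2+\sum_xd_b(x)\operatorname{Var}_x\delta(X')=\sum_xd_b(x)\{|\delta(x)|^2-|\mathbb E_x\delta(X')|^2\}\le8a_b. \tag{S5}$$

In particular, $\mathbb E|\Delta_1|^2\le8a_b/m$.

*Second term.* Put $\beta(x)=|\mathbb E\hat d(x)-d_b(x)|\le2d_b(x)$. Orthogonality, Lemmas S1–S2 and C2 give

$$\mathbb E|\Delta_2|^2\le\sum_x\left\{\frac{3d_b(x)}m+\beta(x)^2\right\}\frac{3\sigma_x^2}{\lambda_x}\le\frac{9a_b}m+\frac6m\sum_x\beta(x)\sigma_x^2.$$

Use (S2) and the bound $|1-\prod_sh_{X_s}|\le\sum_s|1-h_{X_s}|$. Then

$$\sum_x\beta(x)\sigma_x^2\le\mathbb E\Big[I_b\sum_s\frac2{\lambda_{X_s}}\sum_{t>s}\sigma_{X_t}^2\Big]\le2a_b.$$

The last step applies (S4) from $X_{s+1}$, using the Markov property.

*Third term.* With all sums over the transitions from $x$,

$$\varepsilon_x-\varepsilon_x^*=\Big(\frac{g_x}{K_x}-\frac1{K_x+1}\Big)\sum_i(Y_i-\mathbb E_xY)+(g_x-h_x)\mathbb E_xY+\frac1{K_x+1}\sum_i\{\delta(X_i')-\mathbb E_x\delta(X')\}.$$

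For $K_x\ge1$, the first coefficient has modulus at most $0.1/\{K_x(K_x+1)\}$. By Lemma S1, the first two terms therefore have second moments $\lesssim\lambda_x^{-2}$. The third has second moment at most $\operatorname{Var}_x\delta(X')/\lambda_x$. Independence, C2 and (S5) yield

$$\mathbb E|\Delta_3|^2\lesssim\frac1m\sum_xd_b(x)\{\lambda_x^{-1}+\operatorname{Var}_x\delta(X')\}\lesssim\frac{a_b}m.\qquad∎$$

### B.3 Proof of Theorem 2

Given a true trajectory, draw independent charges $\xi_t$ with the laws of $\xi_{\lambda_{X_t}}$ from Lemma 1. Independence of the stages gives

$$\mathbb E\hat\Theta_b(z)=\mathbb E\Big[I_b\sum_tR_t\prod_{s\le t}h_{X_s}\Big]=\mathbb E\Big[I_b\sum_tR_t\,z^{\xi_1+\dots+\xi_t}\Big].$$

For a function $\Phi$ analytic near $\{|z|\le r\}$, the sum of its first $L+1$ Taylor coefficients is

$$\frac1{2\pi}\int_0^{2\pi}\Phi(re^{i\omega})\sum_{j=0}^L(re^{i\omega})^{-j}\,d\omega. \tag{S6}$$

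Since $|\hat\Theta_b(z)|\le H\hat p_b$ on the disc, this operation commutes with expectation. Therefore

$$\theta_b-\mathbb E\hat\theta_b=\mathbb E\Big[I_b\sum_tR_t\mathbf 1\{\xi_1+\dots+\xi_t>L\}\Big].$$

By A1 and Markov's inequality, $0\le\theta_b-\mathbb E\hat\theta_b\le2a_b/(L+1)$.

The operation (S6) preserves constants, and its kernel has modulus at most $2e^{23L}$. Lemma S3 and Minkowski's inequality thus give

$$\mathbb E|\hat\theta_b-\theta_b|\lesssim\sqrt{p_b/m}+\frac{a_b}{L+1}+e^{23L}\sqrt{a_b/m}.$$

Finally,

$$p_b|\hat f(b)-f_0(b)|\le|\hat\theta_b-\theta_b|+2|\hat p_b-p_b|,\qquad\mathbb E|\hat p_b-p_b|\le\sqrt{p_b/m}.$$

Sum over $b$ and apply the Cauchy–Schwarz inequality. ∎

### B.4 Proof of Theorem 1(a)

The error is always at most one. If $N>n^2$, then $\epsilon_n\gtrsim1$ and there is nothing to prove.

Otherwise, Algorithm 1 can be coupled with its exact Poisson version, except on an event of probability at most $(H+1)e^{-n/6}\lesssim n^{-1/2}$. That version satisfies C1–C2 with $n_0=n/2$, $\lambda_x=n\rho_t(x)/2$ and $m=n/(2C)$. In particular, $a\le N/m$.

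For the stated budget, $L+1\asymp\log(eN/B)$ and $e^{23L}\le(N/B)^{1/4}$. The last term in Theorem 2 is then at most

$$\frac Nm\Big(\frac BN\Big)^{1/4}\lesssim\frac{N}{m\log(eN/B)}.\qquad∎$$

## C Proof of Theorem 1(b)–(c)

### C.1 Two priors on a hidden junction

A *junction* of length $k$ has two states at each of $k$ consecutive stages. They form two disjoint deterministic lanes. The lane entered from a state of sign $s\in\{\pm1\}$ exits to a state of sign $s\chi$, where $\chi\in\{\pm1\}$. At each stage, an independent fair coin assigns the two state labels to the lanes.

The junction has $k+1$ links: entrance, interior links and exit. Each link is a matching between two pairs and can be encoded by a sign. These signs are uniform subject to having product $\chi$.

Suppose each link is observed an independent $\operatorname{Poi}(\lambda)$ number of times, with each observation showing one of its two edges at random. The data reveal $\chi$ if all links are observed. Otherwise, the observed signs are independent and uniform.

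**Lemma S4** (Indistinguishable junctions). *Let $D\ge2$ be an integer, $A=e^8$, and $k\in\{1,D\}$. There are priors $\Pi_\pm$ on $(\lambda,\chi)$, with the same law of $\lambda$, and a number $\alpha$ such that*

$$\mathbb E_\pm[\lambda\chi]=\pm\alpha,\qquad\mathbb E\lambda\le A\alpha,\qquad\mathbb E\lambda^2\le A\alpha,\qquad k/D\lesssim\alpha\le A.$$

*The two laws of the junction's data have total variation distance at most $2^{-D}$. For $k=D$, the rate $\lambda$ is deterministic.*

*Proof.* For $k=D$, take $\lambda=\alpha=1/2$ and $\chi=\pm1$. All links are observed with probability $(1-e^{-1/2})^{D+1}\le2^{-D}$.

For $k=1$, put $\Lambda=D/24$. Let $x_0,\dots,x_{2D}$ be the extremal points of the degree-$2D$ Chebyshev polynomial rescaled to $[\Lambda/D^2,\Lambda]$. Let $\omega_j$ be the Lagrange weights for evaluation at zero. These weights alternate in sign, so $\sum_j|\omega_j|$ is the absolute value of that Chebyshev polynomial at zero. Hence

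$$\sum_j|\omega_j|\le\Big(\frac{D+1}{D-1}\Big)^{2D}\le A.$$

Set $w_j=\omega_j(1-x_j/\Lambda)^D$. Then $\sum_jw_jp(x_j)=p(0)$ for every polynomial $p$ of degree at most $D$. Since $(1-x/\Lambda)^D\le e^{-24x}$ on $[0,\Lambda]$, both $\sum_j|w_j|$ and $\sum_j|w_j|x_j$ are at most $A$.

Let $\alpha^{-1}=\sum_j|w_j|/x_j$. Under $\Pi_\pm$, take $(\lambda,\chi)=(x_j,\pm\operatorname{sign}w_j)$ with probability $\alpha|w_j|/x_j$. The three moment claims follow directly. Moreover, $\alpha\ge1/(24AD)$ and $\alpha^2\le\mathbb E\lambda^2\le A\alpha$.

By construction, $\mathbb E_+[\chi\lambda^l]=0$ for $2\le l\le D+1$. Expanding $e^{-2\lambda}$ and dropping these terms bounds the total variation distance by

$$\sum_{i,j\ge1}\frac{|\mathbb E_+[\chi e^{-2\lambda}\lambda^{i+j}]|}{i!\,j!}\le\sum_{l>D}\frac{(4\Lambda)^l}{l!}\le\sum_{l>D}\Big(\frac{4e\Lambda}D\Big)^l\le2^{-D}.\qquad∎$$

### C.2 The sampling term

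Use $B$ equally likely initial states, one per bin, each with data probability $1/(CB)$. Put the remaining data probability on an unreachable state. Give each initial state a Bernoulli reward with mean $1/2\pm\eta$, where $\eta\le1/4$, followed by zero rewards.

Changing one sign changes the data law by Kullback–Leibler divergence $\lesssim n\eta^2/(CB)$. Take $\eta$ to be a small multiple of $\min\{1,\sqrt{CB/n}\}$. Assouad's lemma gives

$$\mathcal R\gtrsim\min\{1,\sqrt{CB/n}\}. \tag{S7}$$

Here $\mu$ and all $\rho_t$ are fixed.

### C.3 The reconstruction term

Set $M=\min\{N/B,n^2\}$ and $D=\lceil\log_2(100M)\rceil$. Take $k=1$ for part (b) and $k=D$ for part (c). In both cases $H\ge k+1$. We first allow $\operatorname{Poi}(2n)$ transitions per stage.

**Construction.** The model consists of $B'=\max\{1,\lfloor B/2\rfloor\}$ disjoint copies of one process. Each copy has two main states, $+$ and $-$, at every stage. The only reward is on the final transition, and it equals one if the outgoing sign is $+$.

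If $B\ge2$, let $\mu$ be uniform on the $2B'$ initial main states, place them in separate bins, and give each copy data mass $1/(CB')$. If $B=1$, start at $+$ and give the copy data mass $2/C$. Within a copy, sample states in proportion to their occupancy under a uniformly random initial sign. Put the remaining data mass on an unreachable state.

Condition A3 holds in both cases. The expected number of observations per copy and stage is a number $F\asymp n/(CB)$, with $F\le2n$.

Group the stages into blocks, each with one stage of main states only, followed by $k$ stages available for junctions. There are at least $H/(4k)$ blocks. Since $S\ge8B$, each block has room for at least $S/(8B)$ junctions per copy. We can therefore place

$$U=\min\{\lfloor M/(32k)\rfloor,\ \lfloor c_0F/\alpha\rfloor\}$$

junctions in each copy, where $c_0>0$ is a small absolute constant. At the start of its block, junction $u$ is entered from either main state with probability $\lambda_u/F$. A trajectory that enters no junction stays on the main states and keeps its sign.

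Let $W=U\alpha\le c_0F$. Our aim is the lower bound $\min\{M/D,F\}/F$. If $\min\{M/D,F\}$ is below any fixed constant, this follows from (S7). We may therefore assume that $W$ exceeds a large absolute constant and that $W\gtrsim\min\{M/D,F\}$.

**Separation.** Choose a fair sign independently for each copy. Draw its junctions independently from the corresponding prior $\Pi_\pm$, and condition on

$$\Big|\sum_u\lambda_u-U\mathbb E\lambda\Big|\le\frac W8,\qquad\Big|\sum_u\lambda_u\chi_u\mp W\Big|\le\frac W8. \tag{S8}$$

Both sums have variance at most $AW$, so (S8) has probability at least $0.99$. For small $c_0$, it ensures that all transition probabilities are valid.

For block $j$, let $y_j=F^{-1}\sum_{u\text{ in block }j}\lambda_u(1-\chi_u)$, and let $y=\sum_jy_j$. The mean return from $+$ is $\{1+\prod_j(1-y_j)\}/2$. On (S8), we have $y\le(A+2)W/F\le1$ and

$$1-y\le\prod_j(1-y_j)\le1-y+y^2.$$

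The ranges of $y$ under the two priors are at least $3W/(2F)$ apart. For small $c_0$, we also have $y^2\le W/(2F)$. The ranges of the mean return are therefore at least $W/(2F)$ apart.

**Indistinguishability.** Besides the junction data, the observations contain transitions between main states. Their signs are uniform. In each block, their counts are Poisson with mean $F-\sum_{u\text{ in the block}}\lambda_u$.

For $k=D$, these means are deterministic. For $k=1$, there are two such counts per block, and we replace their means by their unconditioned prior expectations, which are at least $F/2$. We have $\mathrm{KL}\{\operatorname{Poi}(x)\,\|\,\operatorname{Poi}(x')\}\le(x-x')^2/x'$. Averaged over the conditioned prior, the divergence caused by the replacement is thus at most

$$\frac{4U\operatorname{Var}\lambda}{0.99F}\le5Ac_0.$$

By Pinsker's inequality, the replacement changes the data law by at most $0.01$ in total variation when $c_0$ is small. Removing the conditioning (S8) changes it by at most another $0.01$.

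After these changes, the junctions are independent and all other data have a common law. By Lemma S4, the remaining distance is at most $U2^{-D}\le0.01$. The original two laws of a copy's data are therefore within $0.05$.

**Conclusion.** The copies are independent. For each copy, any estimator thus errs by at least $W/(4F)$ in the bin of its $+$ state, with probability at least $0.475$. These bins have total probability at least $1/2$, so the Bayes risk is $\gtrsim W/F$.

It remains to return to samples of fixed size. The data law depends on the parameters in at most $U(k+1)\le n^2$ stages, and the other stages can be simulated. An estimator using $n$ transitions per stage can therefore be run in the Poisson experiment, except with probability at most $n^2e^{-n/4}$. This is negligible relative to $W/F\ge W/(2n)$, because $W$ exceeds a large constant. Hence

$$\mathcal R\gtrsim\min\left\{1,\frac{M}{DF}\right\}\gtrsim\min\left\{1,\frac{CN}{n\log(eN/B)}\right\}.$$

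For the last step, note that $D\asymp\log(eN/B)$ if $M=N/B$, while $M/D\gtrsim F$ if $M=n^2$.

Together with (S7), this proves (b). For $k=D$, the sampling distributions are the same in every model of the construction, which proves (c). ∎

## D Proof of Theorem 3

**Part (a).** Retain $\operatorname{Poi}(n/2)$ observations from each of the two samples, at a cost of at most $2e^{-n/6}$ in risk. Assign each transition independently to stage $t\ge1$ with probability $(1-\sqrt\gamma)\gamma^{(t-1)/2}$. Independently, replace it by $(X,R,\partial)$ with probability $1-\gamma$, and by $(X,0,X')$ otherwise.

The resulting staged process satisfies A1 and has the same reliability curve. Terminating it after a stage $H$ with $\gamma^H\le1/n$ changes that curve by at most $1/n$. Poisson thinning gives C1, and

$$\frac{d(t,x)}{\lambda_{t,x}}\le\frac{C\gamma^{t-1}}{(n/2)(1-\sqrt\gamma)\gamma^{(t-1)/2}}\le\frac{4CH_\gamma}{n}\,\gamma^{(t-1)/2}.$$

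Thus C2 holds with $m=n/(4CH_\gamma)$, and $a\le2SH_\gamma/m$. Apply Theorem 2 as in Section B.4, with $2SH_\gamma$ in place of $N$.

**Part (b).** Use $B'=\lfloor(B-1)/2\rfloor$ closed copies of equal stationary mass. Each has two main states, $+$ and $-$, with rewards $1$ and $0$. Every main state has its own bin. All other states have reward $1/2$ and share one further bin. Since $\mu=\rho$, all observations can be generated from $2n$ transitions.

For the first term, let the main states switch with probability $(1-\gamma)(1\pm\eta)/2$, where $\eta\le1/2$. The stationary law is uniform on the main states, and

$$v_0(+)=\frac12+\frac{1}{2\{1+\gamma(1\pm\eta)\}}.$$

Changing the sign in one copy changes this value by $\gtrsim\eta$. It changes the data law by divergence $\lesssim n\eta^2/(BH_\gamma)$. Assouad's lemma gives the bound $\min\{1,\sqrt{H_\gamma B/n}\}$.

For the second term, allow $\operatorname{Poi}(4n)$ transitions. Set

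$$F=4n/B',\qquad M=\min\{S/B,n^2\},\qquad D=\lceil\log_2(100M)\rceil.$$

Attach $U=\min\{\lfloor M/32\rfloor,\lfloor c_0F/(\alpha H_\gamma)\rfloor\}$ junctions of length one to the main states of each copy. This uses at most $S$ states. Put $W=U\alpha$.

If $\min\{M/D,F/H_\gamma\}$ is bounded by a constant, the first term already gives the claim. Otherwise, $W$ exceeds a large constant and $W\gtrsim\min\{M/D,F/H_\gamma\}$. Draw the junctions as in Section C.3, conditioned on (S8).

Give each entrance and exit edge of junction $u$ intensity $\lambda_u/2$. Give each main state a self-loop of intensity $F/2-\sum_u\lambda_u$. The total intensity of a copy is $F$, and inflow equals outflow at every state. Normalizing therefore defines a stationary transition law.

The Bellman equation gives

$$v_0(+)=\frac12+\frac{1}{2(1+\gamma H_\gamma y)},\qquad y=\frac{\sum_u\lambda_u-\gamma\sum_u\lambda_u\chi_u}{F-\sum_u\lambda_u}.$$

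Under (S8), the ranges of the numerator under the two priors are at least $2\gamma W-W/2\ge W/2$ apart. The numerator is $O(W)$, the denominator is $F\{1+O(c_0)\}$, and $H_\gamma y=O(c_0)$. For small $c_0$, the ranges of $v_0(+)$ are therefore separated by $\gtrsim H_\gamma W/F$.

The only data besides the junctions are self-loops. Their signs are uniform and their count is $\operatorname{Poi}(F-2\sum_u\lambda_u)$. Replacing this mean by its prior expectation costs average divergence $O(AW/F)=O(c_0)$. The total variation argument of Section C.3 now applies and gives Bayes risk

$$\gtrsim\frac{H_\gamma W}{F}\gtrsim\min\left\{1,\frac{H_\gamma S}{n\log(eS/B)}\right\}.$$

The Poisson sample has fewer than $2n$ transitions with probability at most $e^{-n/2}$, which is negligible relative to $W/F$. Combining the two terms proves (b). ∎
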